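\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\DR}{\mathcal{T}}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The critical error tolerance of the approximate\\ Douglas-Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate Douglas-Rachford (ApDR) algorithm of D\'iaz Mill\'an, Ferreira and Ugon solves two-sets convex feasibility problems by means of feasible inexact projections with forcing parameters $\epsilon_k$ and $\delta_k$. It is known to converge in $\R^n$ when one set is compact and $2(\epsilon_k+\delta_k)\le\bar\epsilon<1$. We prove that convergence persists at and beyond the value $\bar\epsilon=1$, for arbitrary intersecting closed convex sets. In any Hilbert space, the main and shadow sequences converge weakly for $\bar\epsilon=1$, and the residual of the last iterate is $O(k^{-1/4})$, with optimal exponent. In $\R^n$, they converge for $\bar\epsilon=1+c^n$, where $c>0$ is an absolute constant. We also construct periodic orbits, which show that the critical value of $\bar\epsilon$ is exactly $1$ in infinite dimension and is $1+e^{-\Theta(n)}$ in $\R^n$.
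\end{abstract}
{\bf AMS:} 65K05, 90C25, 47H05.

\section{Introduction}
Let $A$ and $B$ be closed convex subsets of a real Hilbert space $\HH$ with $A\cap B\neq\varnothing$. We are concerned with the feasibility problem
\begin{equation}\label{eq:prob}
\mbox{find } x\in A\cap B.
\end{equation}
The {\it Douglas-Rachford (DR) algorithm} \cite{DR,LM} solves Problem~\eqref{eq:prob} at the price of two projections per iteration. To lower this price, D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} introduced the {\it approximate Douglas-Rachford (ApDR) algorithm}. It works with feasible inexact projections $y_A^k\in A$ and $y_B^k\in B$, such as those returned by the conditional gradient method \cite{FW}. Their errors are at most $\epsilon_k$ and $\delta_k$ times the previous squared residual $\|y_A^{k-1}-y_B^{k-1}\|^2$. According to \cite[Theorem 7]{DFU}, if $\HH=\R^n$, the set $A$ is compact, and
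\begin{equation}\label{eq:tol}
2(\epsilon_k+\delta_k)\le\bar\epsilon\qquad\forall k\ge1
\end{equation}
for some $\bar\epsilon<1$, then the main sequence $(x^k)$ converges to a fixed point $x^*$ of the DR operator, and $(y_A^k)$ converges to $\PJ_A(x^*)\in A\cap B$.

The purpose of this paper is to find out how large $\bar\epsilon$ can be. We leave the algorithm unchanged and assume neither boundedness nor a constraint qualification. Theorem~\ref{th:main} shows that $\bar\epsilon=1$ gives weak convergence in every Hilbert space, with $\|y_A^k-y_B^k\|=O(k^{-1/4})$. It also shows that in $\R^n$ one can take $\bar\epsilon=1+10^{-20n}$, and that the residuals are then square summable. Conversely, Theorem~\ref{th:cycle} shows that for $n\ge129$ the algorithm can cycle on two polytopes in $\R^n$ whenever $2(\epsilon+\delta)\ge1+(5/6)^{\lfloor n/129\rfloor}$. Thus $1$ is the critical value in infinite dimension. In finite dimension it never is, and the excess is exponentially small in $n$.

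Relative error criteria for the DR algorithm have been studied by Eckstein and Yao \cite{EY}, by Alves, Eckstein, Geremia and Melo \cite{AEGM}, and, with both subproblems inexact, by Svaiter \cite{Sv19}. These works descend from the hybrid proximal extragradient method \cite{SS,MS}. Like \cite{DFU}, they keep the tolerance strictly below a limiting value, so that a Fej\'er-type inequality contains a decrease term. For $\bar\epsilon<1$, the removal of compactness and the passage to Hilbert spaces need only the techniques of \cite{Sv11,Sv19}. The new difficulty is that the decrease term vanishes at $\bar\epsilon=1$ and has the wrong sign for $\bar\epsilon>1$, where even boundedness of the iterates is unclear. We therefore compare the iterates with each other, and not only with a solution. At $\bar\epsilon=1$ the resulting recursion is estimated by a random walk, an idea that we take from the analysis of the Krasnosel'ski\u{\i}-Mann iteration in \cite{BB,CSV}. In $\R^n$ we prove an inequality for the sum of the squared steps, reminiscent of the dimension-dependent length bounds for self-contracted curves \cite{DDDL}. We know of no earlier convergence result for the ApDR algorithm with $\bar\epsilon\ge1$.

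Section~\ref{sec:pre} collects notation and basic facts. Section~\ref{sec:seq} contains the two estimates on which the analysis rests, and Section~\ref{sec:alg} applies them to the algorithm. Section~\ref{sec:ex} is devoted to examples showing sharpness, and Section~\ref{sec:con} to final comments.

\section{Preliminaries}\label{sec:pre}
We write $\PJ_C$ for the projection onto a nonempty closed convex set $C\subset\HH$, and $\|\cdot\|_F$ for the Frobenius norm of a matrix. The following facts are standard, see \cite{BC}. The second is Opial's lemma.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(i)] $y=\PJ_C(u)$ if and only if $y\in C$ and $\langle u-y,z-y\rangle\le0$ for all $z\in C$.
\item[(ii)] Let $\varnothing\ne Z\subset\HH$. If $(\|x^k-z\|)$ converges for every $z\in Z$, and all weak sequential cluster points of $(x^k)$ lie in $Z$, then $(x^k)$ converges weakly to a point of $Z$.
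\end{enumerate}
\end{lemma}

The DR operator is $\DR_{A,B}(x):=x+\PJ_B(2\PJ_A(x)-x)-\PJ_A(x)$. Thus
\begin{equation}\label{eq:fix}
\bar x\in\Fix\DR_{A,B}\iff\PJ_A(\bar x)=\PJ_B(2\PJ_A(\bar x)-\bar x).
\end{equation}
In particular, $A\cap B\subset\Fix\DR_{A,B}$, and $\PJ_A$ maps $\Fix\DR_{A,B}$ into $A\cap B$. We use the error criterion of \cite[inequality (6)]{DFU}.

\begin{definition}\label{def:proj}
For $y\in C$, $u,v\in\HH$ and $\epsilon\ge0$, the set of feasible inexact projections of $u$ onto $C$ is
\[
\PJ_C^\epsilon(y,v,u):=\big\{y^+\in C:\ \langle u-y^+,z-y^+\rangle\le\epsilon\|y-v\|^2\ \ \forall z\in C\big\}.
\]
\end{definition}

Let us call $(x,a,b)\in\HH\times A\times B$ an {\it $e$-step} if
\begin{equation}\label{eq:step}
\langle x-a,z-a\rangle+\langle2a-x-b,z'-b\rangle\le e\qquad\forall z\in A,\ z'\in B.
\end{equation}
The next statement is an inexact form of the monotonicity property behind the DR algorithm \cite{EB}.

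\begin{proposition}\label{pr:mono}
Let $(x,a,b)$ be an $e$-step and $(x',a',b')$ an $e'$-step. Set $d=a-b$, $p=x-d$, $d'=a'-b'$ and $p'=x'-d'$. Then $\langle d-d',p-p'\rangle\ge-e-e'$.
\end{proposition}
\begin{proof}
Put $u=x-a$ and $u'=x'-a'$, so that $2a-x-b=d-u$ and $p=u+b$. Testing each step with the points of the other one and adding gives
\[
\langle u-u',a-a'\rangle+\langle(d-d')-(u-u'),b-b'\rangle\ge-e-e'.
\]
The left side equals $\langle d-d',(u-u')+(b-b')\rangle=\langle d-d',p-p'\rangle$.
\end{proof}

\section{Almost nonspreading sequences}\label{sec:seq}
This section deals with a class of sequences defined without reference to $A$ and $B$. The {\it steps} of a sequence $(p_k)$ are always denoted by $d_k:=p_{k-1}-p_k$. For every $z\in\HH$,
\begin{equation}\label{eq:three}
2\langle d_k,p_k-z\rangle=\|p_{k-1}-z\|^2-\|p_k-z\|^2-\|d_k\|^2.
\end{equation}

\begin{definition}\label{def:ans}
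A sequence $(p_k)_{k=-1}^N$ is almost nonspreading with defects $\gamma_1,\dots,\gamma_N\ge0$ if
\begin{equation}\label{eq:K}
K_{kj}:=\langle d_k-d_j,p_k-p_j\rangle+\tfrac12\|d_{k-1}\|^2+\tfrac12\|d_{j-1}\|^2+\gamma_k+\gamma_j\ge0,\qquad1\le k,j\le N.
\end{equation}
Its energy, total defect and diameter are
\[
E:=\sum_{k=1}^N\|d_k\|^2,\qquad\Gamma:=\sum_{k=1}^N\gamma_k,\qquad\Delta:=\max_{-1\le k,j\le N}\|p_k-p_j\|.
\]
\end{definition}

\begin{remark}
With zero defects, and with $d_k,d_j$ in place of $d_{k-1},d_{j-1}$, condition \eqref{eq:K} reads $2\|p_k-p_j\|^2\le\|p_{k-1}-p_j\|^2+\|p_k-p_{j-1}\|^2$. This is the inequality that defines the nonspreading mappings of Kohsaka and Takahashi \cite{KT}, written along an orbit.
\end{remark}

Our first estimate does not depend on the dimension.

\begin{proposition}\label{pr:rate}
Let $(p_k)_{k=-1}^N\subset\HH$ be almost nonspreading with zero defects. Suppose that for some $z\in\HH$ we have $\|p_k-z\|^2+\|d_k\|^2\le R^2$ for $0\le k\le N$. Then $\|d_k\|^2\le4R^2/\sqrt{\pi(k+1)}$ for $1\le k\le N$.
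\end{proposition}
\begin{proof}
For $0\le k,j\le N$ put $\Phi(k,j):=\|p_k-p_j\|^2+\|d_k\|^2+\|d_j\|^2$, and note that $\Phi\le4R^2$. By \eqref{eq:three},
\begin{equation}\label{eq:sub}
\Phi(k-1,j)+\Phi(k,j-1)-2\Phi(k,j)=2K_{kj}\ge0,\qquad k,j\ge1.
\end{equation}
Since $\Phi(k,k)=2\|d_k\|^2$ and $\Phi(k,k-1)=2\|d_k\|^2+\|d_{k-1}\|^2$, the case $j=k-1$ gives
\begin{equation}\label{eq:diag}
\Phi(k,k)\le\tfrac12\Phi(k,k-2),\qquad k\ge2.
\end{equation}

Let $Y_m$ be the number of heads in $m$ tosses of a fair coin. For $k\ge j\ge0$ set $\psi(k,j):=\Pr(j\le Y_{k+j}\le k+1)$. Condition on the last toss and use the identity $1_{[j,k+1]}+1_{[j-1,k]}=1_{[j,k]}+1_{[j-1,k+1]}$ to get
\begin{equation}\label{eq:harm}
2\psi(k,j)=\psi(k-1,j)+\psi(k,j-1),\qquad k>j\ge1.
\end{equation}
For $k\ge2$, the numbers $b_i:=\Pr(Y_{2k-2}=i)$ satisfy $b_{k-1}\ge b_{k-2}$ and $b_k\ge b_{k+1}$. Hence
\begin{equation}\label{eq:super}
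\psi(k,k)=\tfrac14(b_{k-2}+3b_{k-1}+3b_k+b_{k+1})\ge\tfrac12(b_{k-2}+b_{k-1}+b_k+b_{k+1})=\tfrac12\psi(k,k-2).
\end{equation}

We claim that $\Phi(k,j)\le4R^2\psi(k,j)$ for $k\ge j\ge0$. This holds for $j=0$, where $\psi=1$, and for $k=j=1$, where $\Phi\le2R^2$ and $\psi=3/4$. The other cases follow by induction on $k+j$, from \eqref{eq:sub} and \eqref{eq:harm} if $k>j$, and from \eqref{eq:diag} and \eqref{eq:super} if $k=j$. It remains to take $j=k$ and note that $\psi(k,k)=2\cdot4^{-k-1}\binom{2k+2}{k+1}\le2/\sqrt{\pi(k+1)}$.
\end{proof}

We now turn to $\R^n$, where we shall bound $E$ independently of $N$. The idea is the following dichotomy. If the sequence has small variance up to time $t$, then $p_t$ is close to the mean. If it has large variance, then it is nearly a rigid motion in its leading principal directions, and these directions can be projected out.

For the next two lemmas, let $(p_k)_{k=-1}^N\subset\R^n$ be almost nonspreading with
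\begin{equation}\label{eq:norm}
\Delta\le1,\qquad\Gamma\le1/100.
\end{equation}
Fix $t\in\{1,\dots,N\}$. Sums without limits run over $1,\dots,N$. Define probability weights and the corresponding variance by
\[
w_k:=\frac{1_{\{k\le t\}}}{2t}+\frac1{2N},\qquad v(t):=\sum_kw_k\Big\|p_k-\sum_jw_jp_j\Big\|^2.
\]
Then $w_k\le1/t$, and every sequence $(\phi_k)$ of numbers, vectors or matrices satisfies
\begin{equation}\label{eq:tele}
\sum_kw_k(\phi_{k-1}-\phi_k)=\frac{\phi_0-\phi_t}{2t}+\frac{\phi_0-\phi_N}{2N}.
\end{equation}
Both lemmas are invariant under translations, so in their proofs we assume that $\sum_kw_kp_k=0$. Then all $p_k$ and $d_k$ have norm at most $1$, and $V_k:=\|p_k\|^2+\|d_k\|^2\in[0,2]$. By \eqref{eq:three},
\begin{equation}\label{eq:Kg}
K_{kj}=g_k+g_j-\langle d_k,p_j\rangle-\langle d_j,p_k\rangle,\qquad g_k:=\tfrac12(V_{k-1}-V_k)+\gamma_k.
\end{equation}
By \eqref{eq:tele}, the averages $\bar g:=\sum_kw_kg_k$ and $\bar d:=\sum_kw_kd_k$ satisfy $\bar g\le2/t$ and $\|\bar d\|\le1/t$. Consequently,
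\begin{equation}\label{eq:rho}
0\le\rho_k:=\sum_jw_jK_{kj}=g_k+\bar g-\langle\bar d,p_k\rangle,\qquad\sum_kw_k\rho_k=2\bar g\le\frac4t,\qquad\sum_{k=1}^t\rho_k\le8.
\end{equation}

\begin{lemma}\label{le:small}
If $t\ge2$ and $v(t)\le10^{-6}$, then $\|p_t-\hat p\|\le1/4$, where $\hat p:=\frac1N\sum_kp_k$.
\end{lemma}
\begin{proof}
The inequality $\rho_k\ge0$ gives $V_k\le V_{k-1}+2\gamma_k+6/t$. Let $h:=\lceil t/1000\rceil\le t-1$. For $t-h<i\le t$ we obtain
\[
V_t\le V_i+2\Gamma+6(h-1)/t\le3\|p_i\|^2+2\|p_{i-1}\|^2+0.026.
\]
Averaging over these $h$ indices yields
\[
\|p_t\|^2\le\frac5h\sum_{k=1}^t\|p_k\|^2+0.026\le\frac{10t}h\,v(t)+0.026\le0.036.
\]
Thus $\|p_t\|\le1/5$. Moreover $\|\hat p\|^2\le\frac1N\sum_k\|p_k\|^2\le2v(t)$, so $\|\hat p\|\le1/20$.
\end{proof}

\begin{lemma}\label{le:large}
If $v(t)>10^{-6}$, then there are an orthogonal projection $Q$ of rank $q\ge1$ and numbers $\beta_1,\dots,\beta_t\ge0$ with $\sum_{k=1}^t\beta_k\le10^{14}q^6$ such that
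\begin{equation}\label{eq:beta}
|\langle Q(d_k-d_j),p_k-p_j\rangle|\le\beta_k+\beta_j,\qquad1\le k,j\le t.
\end{equation}
\end{lemma}
\begin{proof}
Consider the matrices
\[
M:=\sum_kw_kp_kp_k^T,\qquad F:=\sum_kw_kd_kp_k^T,\qquad W:=\sum_kw_k(p_{k-1}p_{k-1}^T-p_kp_k^T).
\]
We have $\|M\|_F\le1$ and $\|F\|_F\le1$, and \eqref{eq:tele} gives $\|W\|_F\le2/t$. Since $F+F^T=W-\sum_kw_kd_kd_k^T$,
\begin{equation}\label{eq:F}
\langle F\xi,\xi\rangle\le\|\xi\|^2/t\qquad\forall\xi\in\R^n.
\end{equation}

We first derive two approximate matrix identities. Let $c:=\sum_jw_jg_jp_j$. From \eqref{eq:Kg} and $K_{kj}\ge0$ we get
\begin{equation}\label{eq:r}
r_k:=\sum_jw_jK_{kj}p_j=c-Md_k-F^Tp_k,\qquad\|r_k\|\le\rho_k.
\end{equation}
Averaging over $k$ gives $c=M\bar d+\sum_kw_kr_k$, so $\|c\|\le5/t$ by \eqref{eq:rho}. Multiplying \eqref{eq:r} on the right by $w_kp_k^T$ and summing gives
\begin{equation}\label{eq:I}
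\|MF+F^TM\|_F\le4/t.
\end{equation}
Now multiply instead by $w_kp_{k-1}^T$. Since
\[
\sum_kw_kp_{k-1}=\bar d,\qquad\sum_kw_kd_kp_{k-1}^T=W-F^T,\qquad\sum_kw_kp_kp_{k-1}^T=M+F^T,
\]
we obtain $(F^2+MF-FM)^T=c\bar d^{\,T}-MW-\sum_kw_kr_kp_{k-1}^T$. Therefore
\begin{equation}\label{eq:II}
\|F^2+MF-FM\|_F\le11/t.
\end{equation}

Next we choose $Q$. Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $M$, and let $\mu_{n+1}:=0$. As $\sum_{q=1}^nq(\mu_q-\mu_{q+1})=v(t)>10^{-6}$ and $\sum_{q\ge1}q^{-2}<2$, there is $q\in\{1,\dots,n\}$ with
\[
1\ge\tau:=\mu_q-\mu_{q+1}\ge10^{-6}/(2q^3).
\]
Take an orthonormal eigenbasis of $M$ in this order, and let $Q$ project onto the span of its first $q$ vectors. In this basis write $M=\operatorname{diag}(M_1,M_2)$ and $F=(F_{il})_{i,l=1,2}$, with first block of size $q$, and put $X:=F_{21}$. The $(2,1)$ block of the matrix in \eqref{eq:II} is
\[
XF_{11}+F_{22}X+M_2X-XM_1.
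\]
Take its Frobenius inner product with $X$. By \eqref{eq:F}, applied to the rows and to the columns of $X$, each of the first two terms contributes at most $\|X\|_F^2/t$. The last two together contribute at most $-\tau\|X\|_F^2$. Hence $\tau\|X\|_F^2\le\frac2t\|X\|_F^2+\frac{11}t\|X\|_F$. As $\|X\|_F\le1$, it follows that
\begin{equation}\label{eq:X}
\|(I-Q)FQ\|_F=\|X\|_F\le13/(t\tau).
\end{equation}
For $q=n$ this bound is trivial.

Finally, fix $k,j\in\{1,\dots,t\}$ and let $\xi:=p_k-p_j$, so that $\|\xi\|\le1$. Let $\zeta$ be the vector in the range of $Q$ with $M\zeta=Q\xi$. Then $\|\zeta\|\le1/\mu_q\le1/\tau$. By \eqref{eq:r}, $M(d_k-d_j)=r_j-r_k-F^T\xi$. Taking the inner product with $\zeta$ gives
\[
\langle d_k-d_j,Q\xi\rangle=\langle r_j-r_k,\zeta\rangle-\langle M\zeta,F\zeta\rangle-\langle\xi,(I-Q)FQ\zeta\rangle.
\]
By \eqref{eq:r}, \eqref{eq:I} and \eqref{eq:X}, the three terms are bounded in absolute value by $(\rho_k+\rho_j)/\tau$, $2/(t\tau^2)$ and $13/(t\tau^2)$, respectively. So \eqref{eq:beta} holds with $\beta_k:=\rho_k/\tau+8/(t\tau^2)$. By \eqref{eq:rho}, $\sum_{k=1}^t\beta_k\le16/\tau^2\le10^{14}q^6$.
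\end{proof}

We can now prove the inequality that allows us to go beyond $\bar\epsilon=1$.

\begin{proposition}\label{pr:energy}
Let $\kappa:=10^{17}$. Every almost nonspreading sequence in $\R^n$ satisfies
\begin{equation}\label{eq:energy}
E\le\kappa^n(\Delta^2+100\,\Gamma).
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $n\ge1$, assume the result in all lower dimensions, and suppose that $(p_k)_{k=-1}^N\subset\R^n$ violates \eqref{eq:energy}.

{\it Step 1: normalization.} By a {\it tail} we mean a sequence $(p_k)_{k=a-1}^N$ with $0\le a<N$. After reindexing, it is almost nonspreading, with energy $\sum_{k>a}\|d_k\|^2$ and total defect $\sum_{k>a}\gamma_k$. Replace $N$ by an index $m\in\{0,\dots,N\}$ that maximizes $\sum_{k=1}^m(\|d_k\|^2-100\kappa^n\gamma_k)$. The truncated sequence still violates \eqref{eq:energy}, and by maximality each of its tails satisfies $100\kappa^n\Gamma\le E$.

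Among the tails with $E>\kappa^n\Delta^2$, choose the shortest. Reindex it, and rescale its points by a factor $\lambda$ and its defects by $\lambda^2$ so that its energy is $\kappa^n$. We have obtained a sequence, again denoted by $(p_k)_{k=-1}^N$, which satisfies \eqref{eq:norm} and $E=\kappa^n$, and whose proper tails all satisfy $E\le\kappa^n\Delta^2$.

{\it Step 2: an initial segment with little energy.} Let $t$ be the largest index with $v(t)>10^{-6}$, and let $t=1$ if there is none. We claim that
\begin{equation}\label{eq:prefix}
\sum_{k=1}^t\|d_k\|^2\le\kappa^n/3.
\end{equation}
This is clear for $t=1$. Otherwise take $Q$, $q$ and $\beta_k$ from Lemma~\ref{le:large}, and put $b:=10^{14}q^6$ and $\tilde p:=\frac1t\sum_{k=1}^tp_k$. Summing the lower bound in \eqref{eq:beta} over $k,j$ and using \eqref{eq:three}, we find
\[
-2b\le2\sum_{k=1}^t\langle Qd_k,p_k-\tilde p\rangle=\|Q(p_0-\tilde p)\|^2-\|Q(p_t-\tilde p)\|^2-\sum_{k=1}^t\|Qd_k\|^2.
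\]
Thus $\sum_{k=1}^t\|Qd_k\|^2\le1+2b$. By \eqref{eq:K} and the upper bound in \eqref{eq:beta}, the sequence $((I-Q)p_k)_{k=-1}^t$ is almost nonspreading with defects $\gamma_k+\beta_k+\frac12\|Qd_{k-1}\|^2$. Its total defect is at most $0.01+b+(1+b)\le3b$, its diameter is at most $1$, and it lies in a space of dimension $n-q$. The induction hypothesis gives
\[
\sum_{k=1}^t\|d_k\|^2\le1+2b+\kappa^{n-q}(1+300b)\le304\,b\,\kappa^{n-q}=0.304\,q^6\kappa^{n-q+1}.
\]
Since $q^6\le64^{q-1}\le\kappa^{q-1}$, this proves \eqref{eq:prefix}.

{\it Step 3: a tail with small diameter.} By \eqref{eq:prefix} and $\|d_k\|\le1$,
\[
\sum_{k=t+3}^N\|d_k\|^2\ge\tfrac23\kappa^n-2>\tfrac14\kappa^n.
\]
So $N\ge t+3$, and $(p_k)_{k=t+1}^N$ is a proper tail with energy greater than $\kappa^n/4$. On the other hand, Lemma~\ref{le:small} applies to every index larger than $t$, and $\hat p$ does not depend on that index. Hence this tail has diameter at most $1/2$, contrary to Step~1.
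\end{proof}

\section{Approximate Douglas-Rachford algorithm}\label{sec:alg}
We begin by recalling \cite[Algorithm 2]{DFU}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf ApDR algorithm.}
\begin{enumerate}
\item Choose $\epsilon_k,\delta_k\ge0$ for $k\ge1$, and points $y_A^0\in A$, $y_B^0\in B$, $x^1\in\HH$. Let $k=1$.
\item Choose
\[
y_A^k\in\PJ_A^{\epsilon_k}(y_A^{k-1},y_B^{k-1},x^k),\qquad y_B^k\in\PJ_B^{\delta_k}(y_B^{k-1},y_A^{k-1},2y_A^k-x^k).
\]
\item Stop if $y_A^k=y_B^k$. If not, let $x^{k+1}=x^k+y_B^k-y_A^k$, increase $k$ by one, and return to Step 2.
\end{enumerate}}}
\medskip

Exact projections are always admissible in Step 2, so the algorithm is well defined for unbounded sets. If it stops, it has found a point of $A\cap B$. We therefore consider runs that do not stop, and we set
\[
p_k:=x^{k+1},\qquad d_k:=y_A^k-y_B^k\quad(k\ge0),\qquad p_{-1}:=x^1+d_0.
\]
Then $d_k=p_{k-1}-p_k$ for all $k\ge0$, as in Section~\ref{sec:seq}. For $\bar x\in\Fix\DR_{A,B}$ we write $V_k(\bar x):=\|p_k-\bar x\|^2+\|d_k\|^2$.

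In the next proposition, item (ii) is the inequality of \cite[Proposition 6]{DFU}, and the proof of item (iii) adapts the argument of \cite{Sv11,Sv19}.

\begin{proposition}\label{pr:alg}
Suppose that $2(\epsilon_k+\delta_k)\le1+\eta$ for all $k\ge1$, where $\eta\ge0$. Then:
\begin{enumerate}
\item[(i)] for every $N$, the sequence $(p_k)_{k=-1}^N$ is almost nonspreading with defects $\gamma_k=\frac\eta2\|d_{k-1}\|^2$;
\item[(ii)] $V_k(\bar x)\le V_{k-1}(\bar x)+\eta\|d_{k-1}\|^2$ for all $k\ge1$ and $\bar x\in\Fix\DR_{A,B}$;
\item[(iii)] if $d_k\to0$ and $\sum_{k\ge0}\eta\|d_k\|^2<\infty$, then $(x^k)$ converges weakly to some $x^*\in\Fix\DR_{A,B}$, and $(y_A^k)$ and $(y_B^k)$ converge weakly to $\PJ_A(x^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The triple $(x^k,y_A^k,y_B^k)$ is an $e_k$-step with $e_k:=\frac{1+\eta}2\|d_{k-1}\|^2$, so (i) follows from Proposition~\ref{pr:mono}. By \eqref{eq:fix} and Lemma~\ref{le:basic}(i), the triple $(\bar x,\PJ_A(\bar x),\PJ_A(\bar x))$ is a $0$-step. Hence $\langle d_k,p_k-\bar x\rangle\ge-e_k$, which is (ii) in view of \eqref{eq:three}.

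Under the assumptions of (iii), item (ii) shows that $(V_k(\bar x))$ converges. So $(\|x^k-\bar x\|)$ converges for each $\bar x\in\Fix\DR_{A,B}$, and $(x^k)$ is bounded. For fixed $z\in A$, Definition~\ref{def:proj} gives $\|y_A^k-z\|^2\le\langle x^k-z,y_A^k-z\rangle+e_k$, so $(y_A^k)$ is bounded too.

Let $(x,a)$ be the weak limit of a subsequence of $(x^k,y_A^k)$. Since $d_k\to0$ and both sets are weakly closed, $a\in A\cap B$. Inequality \eqref{eq:step} can be rewritten as
\[
\langle x^k-y_A^k,z-z'\rangle+\langle d_k,z'-p_k\rangle\le e_k\qquad\forall z\in A,\ z'\in B.
\]
In the limit, $\langle x-a,z-z'\rangle\le0$. The choice $z'=a$ gives $a=\PJ_A(x)$, and the choice $z=a$ gives $a=\PJ_B(2a-x)$. Thus $x\in\Fix\DR_{A,B}$. By Lemma~\ref{le:basic}(ii), $(x^k)$ converges weakly to a fixed point $x^*$. The same argument shows that $\PJ_A(x^*)$ is the only weak sequential cluster point of $(y_A^k)$. Together with $d_k\to0$, this proves (iii).
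\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let $A,B\subset\HH$ be closed convex sets with $A\cap B\ne\varnothing$, and consider a run of the ApDR algorithm that does not stop. Take any $\bar x\in\Fix\DR_{A,B}$ and put $R^2:=\|x^1-\bar x\|^2+\|y_A^0-y_B^0\|^2$.
\begin{enumerate}
\item[(i)] If $2(\epsilon_k+\delta_k)\le1$ for all $k$, then $(x^k)$ converges weakly to some $x^*\in\Fix\DR_{A,B}$, both $(y_A^k)$ and $(y_B^k)$ converge weakly to $\PJ_A(x^*)\in A\cap B$, and
\[
\|y_A^k-y_B^k\|^2\le\frac{4R^2}{\sqrt{\pi(k+1)}}\qquad\forall k\ge1.
\]
\item[(ii)] If $\HH=\R^n$ and $2(\epsilon_k+\delta_k)\le1+10^{-20n}$ for all $k$, then $(x^k)$ converges to some $x^*\in\Fix\DR_{A,B}$, both $(y_A^k)$ and $(y_B^k)$ converge to $\PJ_A(x^*)\in A\cap B$, and
\[
\sum_{k=0}^\infty\|y_A^k-y_B^k\|^2\le10^{17n+1}R^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
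(i) Apply Proposition~\ref{pr:alg} with $\eta=0$. The defects vanish, and $V_k(\bar x)\le V_0(\bar x)=R^2$. Proposition~\ref{pr:rate} gives the stated bound. In particular $d_k\to0$, and Proposition~\ref{pr:alg}(iii) gives the convergence.

(ii) Let $\eta:=10^{-20n}$, fix $N\ge1$, and put $E_N:=\sum_{k=0}^N\|d_k\|^2$. By Proposition~\ref{pr:alg}(ii), $\|p_k-\bar x\|^2\le R^2+\eta E_N$ for $0\le k\le N$. Also $\|p_{-1}-\bar x\|^2\le2R^2$. Hence the almost nonspreading sequence $(p_k)_{k=-1}^N$ satisfies
\[
\Delta^2\le8R^2+4\eta E_N,\qquad100\,\Gamma\le50\eta E_N.
\]
Since $\kappa^n\eta\le10^{-3}$, Proposition~\ref{pr:energy} yields
\[
E_N\le\|d_0\|^2+\kappa^n(8R^2+54\eta E_N)\le9\kappa^nR^2+0.054\,E_N.
\]
So $E_N\le10\kappa^nR^2$ for every $N$, and Proposition~\ref{pr:alg}(iii) applies again.
\end{proof}

In particular, in finite dimension the tolerances may approach the value $1$ from above, however slowly.

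\begin{corollary}
If $\HH=\R^n$ and $\limsup_{k\to\infty}2(\epsilon_k+\delta_k)\le1$, then the ApDR algorithm either stops or converges as in Theorem~\ref{th:main}(ii), with square summable residuals.
\end{corollary}
\begin{proof}
Discard finitely many iterations and apply Theorem~\ref{th:main}(ii).
\end{proof}

\section{Sharpness of the results}\label{sec:ex}
We now show that the tolerances in Theorem~\ref{th:main}, and the rate in its first item, cannot be essentially improved. For a sequence $(p_k)$ with Gram matrix $G_{kj}=\langle p_k,p_j\rangle$, set
\begin{equation}\label{eq:S}
S_{kj}:=-\langle d_k,p_j\rangle-\langle d_j,p_k\rangle=2G_{kj}-G_{k-1,j}-G_{k,j-1}.
\end{equation}
The first lemma turns a condition on $S$ into a run of the algorithm.

\begin{lemma}\label{le:real}
Let $\epsilon,\delta\ge0$ with $\epsilon+\delta>0$. Let $(p_k)_{k\ge-1}\subset\R^m$ be a finite or periodic sequence with nonzero steps such that
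\begin{equation}\label{eq:real}
S_{kk}+\max\{0,-S_{kj}\}\le2(\epsilon+\delta)\|d_{k-1}\|^2\qquad\forall k\ge1,\ j\ge0.
\end{equation}
Then there are polytopes $A,B\subset\R^{3m}$, both containing $0$, and iterates of the ApDR algorithm with $\epsilon_k\equiv\epsilon$ and $\delta_k\equiv\delta$, such that $x^{k+1}=(p_k,0,0)$ and $y_A^k-y_B^k=(d_k,0,0)$ for all indices $k\ge0$ of the sequence.
\end{lemma}
\begin{proof}
Let $\theta:=\epsilon/(\epsilon+\delta)$ and $p_k^\pm:=(p_k\pm d_k)/2$. Then $\langle p_k^+,p_j^+\rangle-\langle p_k^-,p_j^-\rangle=-S_{kj}/2$. Define
\[
x^k:=(p_{k-1},0,0),\quad y_A^k:=\big(p_k^+,\sqrt{1-\theta}\,p_k^+,\sqrt\theta\,p_k^-\big),\quad y_B^k:=\big(p_k^-,\sqrt{1-\theta}\,p_k^+,\sqrt\theta\,p_k^-\big).
\]
Let $A$ be the convex hull of $0$ and the points $y_A^k$, $k\ge0$, and define $B$ in the same way. Clearly $y_A^k-y_B^k=(d_k,0,0)=x^k-x^{k+1}$. Since $p_{k-1}=2p_k^+$,
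\[
x^k-y_A^k=\big(p_k^+,-\sqrt{1-\theta}\,p_k^+,-\sqrt\theta\,p_k^-\big),\qquad2y_A^k-x^k-y_B^k=\big(-p_k^-,\sqrt{1-\theta}\,p_k^+,\sqrt\theta\,p_k^-\big).
\]
Therefore
\[
\langle x^k-y_A^k,y_A^j\rangle=-\tfrac\theta2S_{kj},\qquad\langle2y_A^k-x^k-y_B^k,y_B^j\rangle=-\tfrac{1-\theta}2S_{kj}.
\]
By \eqref{eq:real}, the two inequalities required in Step 2 hold when $z$ is one of the points generating $A$ or $B$, respectively. They are affine in $z$, so they hold on the convex hulls.
\end{proof}

Periodic sequences will be built by superposing motions on widely separated time scales. The next lemma supplies the slow motion.

\begin{lemma}\label{le:slow}
Let $\Sigma(s,s')=\sum_{|l|,|l'|\le H}c_{ll'}e^{i(ls-l's')}$ be real and symmetric, with $c_{00}=0$ and $c_{ll}>0$ for $l\ne0$. Let $T:=\sum_lc_{ll}$, which is the mean of $\Sigma(s,s)$. For every large integer $P$ there is a $P$-periodic sequence $(z_k)\subset\R^{2H+1}$ whose matrix \eqref{eq:S} is $\Sigma(s_k,s_j)$, where $s_k:=2\pi k/P$, and such that $\|z_{k-1}-z_k\|^2=T+O(1/P)$ uniformly in $k$.
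\end{lemma}
\begin{proof}
Let $\lambda_l:=1-e^{-2\pi il/P}$. Then $\lambda_l+\bar\lambda_l=|\lambda_l|^2$ and $\lambda_l+\bar\lambda_{l'}=2\pi i(l-l')/P+O(P^{-2})$. Put $h_{00}:=P^2$, and $h_{ll'}:=c_{ll'}/(\lambda_l+\bar\lambda_{l'})$ for $(l,l')\neq(0,0)$. Because $\Sigma$ is real and symmetric, $h_{l'l}=h_{-l,-l'}=\bar h_{ll'}$. The diagonal entries of $(h_{ll'})$ are positive and of exact order $P^2$, while the others are $O(P)$. So this Hermitian matrix is positive definite for large $P$. It follows that
\[
G_{kj}:=\sum_{l,l'}h_{ll'}e^{i(ls_k-l's_j)},\qquad k,j\in\Z/P\Z,
\]
is real, symmetric, positive semidefinite and of rank at most $2H+1$. Hence it is the Gram matrix of vectors $z_k\in\R^{2H+1}$. The operation \eqref{eq:S} multiplies the $(l,l')$ term by $\lambda_l+\bar\lambda_{l'}$, which gives $\Sigma(s_k,s_j)$. Finally,
\[
\|z_{k-1}-z_k\|^2=\sum_{l,l'}\lambda_l\bar\lambda_{l'}h_{ll'}e^{i(l-l')s_k}.
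\]
Here the terms with $l=l'$ equal $c_{ll}$, and the others are $O(1/P)$.
\end{proof}

Fix $\eta>0$. A periodic sequence $(p_k)_{k\in\Z}$ will be called a {\it cycle with margin $\nu$} if
\begin{equation}\label{eq:margin}
S_{kj}\ge-1,\qquad S_{kk}+\nu\le(1+\eta)\|d_{k-1}\|^2\qquad\forall k,j\in\Z.
\end{equation}
If $\nu>1$, then $0\le S_{kk}+1<(1+\eta)\|d_{k-1}\|^2$. In that case the steps are nonzero, and \eqref{eq:real} holds whenever $2(\epsilon+\delta)=1+\eta$. The point of the construction is that a fixed number of new coordinates multiplies the margin by a fixed factor.

\begin{lemma}\label{le:amp}
If $\R^m$ contains a cycle with margin $\nu\in[0,1]$, then $\R^{m+43}$ contains a cycle with margin $\frac65\nu+2\eta$.
\end{lemma}
\begin{proof}
Consider the normalized Fej\'er kernels
\[
f_h(s):=\frac1{h^2}\Big|\sum_{l=0}^{h-1}e^{ils}\Big|^2=\frac1h\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)e^{ils}.
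\]
They are nonnegative, have mean $1/h$, and satisfy $f_h(0)=1$. Let $\alpha(s):=1+\cos s\ge0$ and $\beta(s):=4-(1-\nu)\alpha(s)^2\in[0,4]$. The means of $\alpha$ and $\alpha^2$ are $1$ and $3/2$. Define
\[
L(s,s'):=\alpha(s)\alpha(s')+\tfrac12\big(\beta(s)+\beta(s')\big)f_{20}(s-s')+f_{22}(s-s').
\]
If $\bar L$ denotes the mean of $L$ in both variables, then
\[
L(s,s')\ge\alpha(s)\alpha(s'),\qquad L(s,s)=5+\nu\alpha(s)^2,\qquad\bar L\le1+\tfrac4{20}+\tfrac1{22}<\tfrac54.
\]
The kernel $L$ has degree at most $21$ in each variable. In terms of Fourier coefficients, its coefficient of $e^{il(s-s')}$ is $|\hat\alpha(l)|^2+\hat\beta(0)\hat f_{20}(l)+\hat f_{22}(l)$, which is positive for $|l|\le21$. So Lemma~\ref{le:slow} applies to $\Sigma:=L-\bar L$, with $H=21$ and $T=5+\frac32\nu-\bar L>\frac{15}4$.

Let $(p_k)$ be the given cycle, let $P$ be a large multiple of its period, and take $(z_k)\subset\R^{43}$ from Lemma~\ref{le:slow}. Put $\alpha_k:=\alpha(s_k)$ and $\tilde p_k:=(z_k,\alpha_kp_k)$. The steps of $(\alpha_kp_k)$ are $\alpha_kd_k+O(1/P)$, and $(p_k)$ is bounded and independent of $P$. Hence, uniformly in $k$ and $j$,
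\[
\tilde S_{kj}=\Sigma(s_k,s_j)+\alpha_k\alpha_jS_{kj}+O(1/P),\qquad\|\tilde d_{k-1}\|^2=T+\alpha_k^2\|d_{k-1}\|^2+O(1/P).
\]
By \eqref{eq:margin}, for large $P$ we have
\[
\tilde S_{kj}\ge\alpha_k\alpha_j(1+S_{kj})-\bar L+O(1/P)\ge-\tfrac54
\]
and
\begin{align*}
(1+\eta)\|\tilde d_{k-1}\|^2-\tilde S_{kk}&\ge(1+\eta)T-(5+\nu\alpha_k^2-\bar L)+\nu\alpha_k^2+O(1/P)\\
&=\tfrac32\nu+\eta T+O(1/P)\ \ge\ \tfrac32\nu+\tfrac52\eta.
\end{align*}
Thus $(\sqrt{4/5}\,\tilde p_k)$ is the required cycle.
\end{proof}

\begin{theorem}\label{th:cycle}
Let $\ell\ge1$ be an integer, and let $\epsilon,\delta\ge0$ satisfy $2(\epsilon+\delta)\ge1+(5/6)^\ell$. Then there are intersecting polytopes $A,B\subset\R^{129\ell}$ and a periodic run of the ApDR algorithm, with $\epsilon_k\equiv\epsilon$ and $\delta_k\equiv\delta$, that does not stop. In this run, neither $(x^k)$ nor $(y_A^k)$ converges.
\end{theorem}
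\begin{proof}
Let $\eta:=2(\epsilon+\delta)-1$, $\nu_0:=0$ and $\nu_i:=\frac65\nu_{i-1}+2\eta$. Then $\nu_i>\eta(6/5)^i$ for $i\ge1$, so the first index $i$ with $\nu_i>1$ is at most $\ell$. The zero sequence in $\R^0$ is a cycle with margin $0$. Applying Lemma~\ref{le:amp} $i$ times gives a cycle with margin $\nu_i>1$ in $\R^{43i}\subset\R^{43\ell}$, and Lemma~\ref{le:real} turns it into a periodic run. The first blocks of $x^k$ and $y_A^k$ are $p_{k-1}$ and $p_{k-1}/2$, which are periodic and nonconstant.
\end{proof}

Let $\bar\epsilon(\HH)$ be the supremum of the numbers $\bar\epsilon$ with the following property: for all intersecting closed convex sets $A,B\subset\HH$, in every run that satisfies \eqref{eq:tol} and does not stop, $(x^k)$ converges weakly.

\begin{corollary}
If $\HH$ is infinite dimensional, then $\bar\epsilon(\HH)=1$, and the supremum is attained. In finite dimension,
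\[
1+10^{-20n}\le\bar\epsilon(\R^n)\le1+(5/6)^{\lfloor n/129\rfloor},
\]
where the first inequality holds for all $n\ge1$ and the second for all $n\ge129$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:main} and~\ref{th:cycle}, noting that a run in a subspace of $\HH$ is also a run in $\HH$.
\end{proof}

The last example shows that the exponent in Theorem~\ref{th:main}(i) is the best possible for a bound independent of the dimension.

\begin{proposition}
Let $\epsilon,\delta\ge0$ with $2(\epsilon+\delta)=1$, and let $N\ge1$. There are polytopes $A,B$ in a Euclidean space, both containing $0$, and $N$ iterations of the ApDR algorithm with $\epsilon_k\equiv\epsilon$ and $\delta_k\equiv\delta$, such that
\[
\|y_A^N-y_B^N\|^2\ge\frac{\|x^1\|^2+\|y_A^0-y_B^0\|^2}{24\sqrt N}>0.
\]
\end{proposition}
\begin{proof}
Let $m:=\lceil5\sqrt N\rceil$, $\omega:=2\pi/m$ and $r:=2/(1+\cos\omega)=1+\tan^2(\pi/m)$. Then $1<r\le1+16/m^2$, so $r^N\le e^{16/25}<2$. Since $r(1-\cos\omega)=2(r-1)$, for $1\le l\le m-1$ we have
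\[
a_l:=2-2r\cos l\omega=2r(1-\cos l\omega)-r(1-\cos\omega)\ge2\sin^2(\pi l/m),\qquad a_1=a_{m-1}=2(r-1).
\]
For $-1\le k\le N$ define $p_k:=r^{-k}\big(a_l^{-1/2}e^{il\omega k}\big)_{l=1}^{m-1}\in\mathbb C^{m-1}=\R^{2m-2}$. The identity $\sum_{l=1}^{m-1}\sin^{-2}(\pi l/m)=(m^2-1)/3$ and the values of $a_1,a_{m-1}$ give $1/(r-1)\le\|p_0\|^2\le m^2/6$. By \eqref{eq:S} and $|re^{-il\omega}-1|^2=a_l+r^2-1$,
\[
S_{kj}=r^{-k-j}\sum_{l=1}^{m-1}\cos\big(l\omega(k-j)\big),\qquad\|d_k\|^2=r^{-2k}\big(m-1+(r^2-1)\|p_0\|^2\big)\ge(m+1)r^{-2k}.
\]
For $0\le k,j\le N$ it follows that $S_{kk}=(m-1)r^{-2k}$ and $-S_{kj}\le r^{-k}\le2r^{-2k}$. As $\|d_{k-1}\|\ge\|d_k\|$, condition \eqref{eq:real} holds, and Lemma~\ref{le:real} applies. Finally,
\[
\|p_0\|^2+\|d_0\|^2=m-1+r^2\|p_0\|^2\le m^2,\qquad\|d_N\|^2\ge m/4,\qquad m\le6\sqrt N,
\]
which gives the result.
\end{proof}

\begin{remark}
The examples concern the ApDR algorithm as stated in \cite{DFU}, where any point satisfying Definition~\ref{def:proj} may be chosen. We do not claim that the conditional gradient method selects these particular points. Theorem~\ref{th:main} holds for every selection.
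\end{remark}

\section{Conclusions}\label{sec:con}
We have extended the convergence theorem for the ApDR algorithm to arbitrary intersecting closed convex sets, and to tolerances for which the Fej\'er-type inequality gives no decrease. The critical value of $2(\epsilon_k+\delta_k)$ is $1$ in infinite dimension, where it is itself admissible, and it is $1+e^{-\Theta(n)}$ in $\R^n$. The constants were not optimized, and the margin that we prove in $\R^n$ is too small to matter in computations. Theorem~\ref{th:cycle} shows, however, that its exponential decay is unavoidable. We leave open the exact value of $\bar\epsilon(\R^n)$, and whether a particular inner solver admits larger forcing parameters.

\end{document}
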